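# Min-Max Tree Covers with Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unit-demand clients in a graph are to be covered by at most $k$ rooted trees. An edge of length $\ell$ that carries $m$ clients of a tree toward its root adds $\ell\cdot g(m)$ to the cost of that tree, and the cost of the most expensive tree is to be minimized. For every nondecreasing concave $g$ with $g(0)=0$, we give a deterministic polynomial time algorithm whose approximation ratio is a (very large) constant independent of $g$. The roots may be prescribed or chosen from a set of sites, and the bound $k$ is never exceeded. As a consequence, we obtain a constant factor approximation for minimum makespan location routing with identical capacitated vehicles that reload at their own depots.

**Keywords:** Approximation Algorithms; Location Routing; Buy-at-Bulk Network Design; Load Balancing.

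## 1 Introduction

In the nurse station location problem of Even, Garg, Könemann, Ravi and Sinha [7], one places $k$ nurses and divides the patients among them so that the last nurse finishes as early as possible. Suppose now that every patient needs a kit of supplies, and that a nurse can carry only $Q$ kits before returning to her station.

Up to a constant factor, her work is then the weight of a tree connecting her patients to the station, plus $1/Q$ times the sum of their distances to the station. Equivalently, a unit length of her tree costs $1+m/Q$ when $m\ge1$ patients lie beyond it. This is a concave function of $m$. General concave functions are the standard model for economies of scale in transport and cable networks. This paper shows that such costs can be balanced among $k$ stations, whatever the concave function $g$ is.

**Previous and related work.** If $g(m)=1$ for all $m\ge1$, the problem is min-max tree cover. Even et al. [7] gave 4-approximations for its rooted and unrooted versions; see also Arkin, Hassin and Levin [2]. Khani and Salavatipour [18] obtained ratio 3 for the unrooted version, and Xu and Wen [23] proved inapproximability bounds.

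If $g(m)=m$, the problem is min-max star cover, also called minimum-load $k$-facility location. It appears in the conference version of [7]. That paper, [2], and Gamlath and Grinberg [8] give bicriteria algorithms, which use more than $k$ stars. For at most $k$ stars, the ratio recorded in [1, 17] is $O(k)$.

For other concave functions, most work concerns the *total* cost. Guha, Meyerson and Munagala [14] gave a constant factor approximation for single-sink buy-at-bulk network design. Goel and Post [10] found one tree that is good for all concave functions, and [24] treats facility opening costs. Gørtz and Nagarajan [13] locate $k$ depots to minimize the total length of capacitated routes.

For makespan with capacities, constant ratios are known when all vehicles share one depot [12], and when the capacity bounds the total number of clients of a tree [6]. We know of no earlier constant ratio for the min-max problem with general $g$, or with $g(m)=1+m/Q$, even when the roots are prescribed.

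**Our results and techniques.** For unit-demand clients and one concave function $g$ common to all trees, we obtain constant ratios both with prescribed roots (Theorem 3) and with roots chosen from a set of sites (Theorem 4). Tree covers and star covers are special cases, and the capacitated nurse problem follows (Corollary 1). We have not optimized the constants. The ratio proved in Theorem 4 is below $10^{14}$.

The main new step concerns prescribed roots. Even et al. cut a spanning forest into pieces and use Hall's theorem to match the pieces to roots within one fixed radius. With concave costs, a piece with many clients can travel only a short distance, so many radii are relevant. Treating them separately would load a root once per radius. We instead shrink the radius geometrically. When Hall's condition fails, we retire the offending pieces and repack the clients that need a nearby root. Every new piece is charged to two retired pieces close to it. This allows the retired pieces of *all* radii to be matched at once with constant congestion (Lemma 7).

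To choose the roots, we use a linear program that records how a cluster of clients is served when no site near it is open. We open slightly too many sites and then close enough of them.

Several ingredients are borrowed. Edge decomposition and matching come from [7], and the rent-or-buy analysis from [10, 15]. The depth reduction is in the spirit of [19], and the bucket rounding follows [22, 3]. The location step uses filtering and clustering [20, 5, 8], conditional variables as in [21], and the bounded-degree neighbor structure of [4].

**Organization.** Section 2 contains the definitions and Section 3 a simple hardness result. Section 4 presents the relaxation, the rooted algorithm and the location algorithm. Section 5 lists open questions.

## 2 Problem definition

**Concave $k$-tree cover.** Let $G=(V,E)$ be a connected undirected graph with lengths $\ell:E\to\mathbb N^+$ and shortest path distances $d$. We are given a set $C$ of $n\ge1$ *clients*, a set $F$ of *sites*, and an integer $1\le k\le|F|$. Each client and each site is placed at a node, and several may share a node. We are also given the rational values of a nondecreasing concave function $g$ on $\{0,\dots,n\}$, with $g(0)=0<g(1)$.

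A *routing* of $S\subseteq C$ to a node $v$ chooses a walk from each client of $S$ to $v$. Its cost is $\sum_e\ell(e)g(n_e)$, where $n_e$ is the number of walks that use $e$. Let $c(v,S)$ be the minimum cost. By concavity, the minimum is attained by routing along a tree (see [10]).

A *cover* consists of a set $R\subseteq F$ of at most $k$ *roots*, a partition $\{S_f\}_{f\in R}$ of $C$, and for each $f\in R$ a tree that routes $S_f$ to $f$. Trees may overlap, and each pays for its own clients. The *cost* of a cover is the largest cost of its trees. We write $B^*$ for the minimum cost of a cover.

**Rooted version.** Here $R=F$ is prescribed. The unrooted setting of [7] is obtained instead by placing $k$ sites at every node.

**Basic facts.** For all nodes $u,v$ and client sets $S,S'$,

$$c(v,S)\le c(v,S\cup S')\le c(v,S)+c(v,S'),\tag{1}$$

$$c(u,S)\le c(v,S)+d(u,v)\,g(|S|),\tag{2}$$

$$c(v,S)\ge\int_0^\infty g\big(|\{j\in S:d(v,j)>r\}|\big)\,dr.\tag{3}$$

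The first two hold because $g$ is monotone and subadditive. For (3), every client outside the ball of radius $r$ around $v$ crosses the cut of that ball. An edge $e$ lies in this cut for a set of radii of measure at most $\ell(e)$. Now apply subadditivity to each cut.

We use the following result.

**Theorem 1 (Goel and Post [10, Theorem 4.4])** *Given a graph with edge lengths, a root and a set of clients, a deterministic polynomial time algorithm finds a tree that routes the clients to the root at no more than 56 times the optimal cost, simultaneously for all nondecreasing concave functions that vanish at 0.*

It therefore suffices to find $R$ and $\{S_f\}$ with $c(f,S_f)=O(B^*)$ for all $f\in R$.

## 3 Hardness

A routine reduction shows that, unless P = NP, there is no approximation scheme for any choice of $g$.

**Theorem 2** *For every fixed nondecreasing concave $g$ with $g(0)=0<g(1)$, it is NP-hard to approximate concave $k$-tree cover within a factor smaller than $4/3$.*

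**Proof** Take an instance of EXACT COVER BY 3-SETS [9] with $3k$ elements. Form the incidence graph of sets and elements with unit lengths, and make it connected with edges of length 4. The sets are the sites and the elements are the clients. An exact cover gives a cover of cost $3g(1)$.

Conversely, a tree of cost below $4g(1)$ uses at most three edges, all of unit length. It serves at most three clients, and if it serves three then they form the set at its root. So $k$ such trees serving all clients give an exact cover. □

## 4 Clustering into trees with concave costs

Replacing $g(m)$ by $g(m)+m\,g(n)/n$ changes all costs by a factor of at most 2. We make this replacement and scale so that $g(1)=1$. We then interpolate linearly and continue the last segment beyond $n$. Now $g$ is a concave increasing bijection of $[0,\infty)$. On $[0,n]$ we have

$$g(m)=\sum_{M=1}^n\lambda_M\min\{m,M\},\qquad\lambda_M\ge0,$$

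where $\lambda_M$ is the drop in slope at $M$ for $M<n$, and $\lambda_n$ is the last slope.

The case $B^*=0$ is trivial to recognize and solve, so we assume $B^*\ge1$.

### 4.1 Fractional covers

For a node $v$ and $x\in\mathbb R_{\ge0}^C$, let $L_M(v,x)$ be the minimum of

$$\sum_e\ell(e)\Big(Mb_e+\sum_{j\in C}b^j_e\Big)$$

over $b,b^j\in\mathbb R^E_{\ge0}$ such that, for each $j$, the capacities $b+b^j$ support a flow of value $x_j$ from $j$ to $v$. This is the usual rent-or-buy relaxation. Define

$$c^*(v,x)=\sum_M\lambda_ML_M(v,x).$$

The function $c^*(v,\cdot)$ is monotone, positively homogeneous and subadditive. An upper bound on it can be expressed by polynomially many linear constraints. Also $c^*(v,\mathbf 1_S)\le c(v,S)$: in an optimal routing, buy the edges with $n_e\ge M$ and rent the others.

**Lemma 1** *(a) If $x\le\mathbf 1_S$, then $c^*(u,x)\le c^*(v,x)+d(u,v)g(|S|)$.*

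*(b) If $d(u,v)\le\gamma\,d(v,j)$ whenever $x_j>0$, then $c^*(u,x)\le(1+\gamma)c^*(v,x)$.*

**Proof** Let $\kappa_M=\min_{t\ge0}\big(Mt+\sum_j\max\{x_j-t,0\}\big)$. Extending all flows along a shortest path from $v$ to $u$ gives $L_M(u,x)\le L_M(v,x)+d(u,v)\kappa_M$.

In case (a), the choices $t=1$ and $t=0$ give $\kappa_M\le\min\{M,|S|\}$.

In case (b), let $D$ be the distance from $v$ to the support of $x$. For $r<D$, all flows cross the cut of the ball of radius $r$ around $v$. So the sum of $Mb_e+\sum_jb^j_e$ over this cut is at least $\kappa_M$. Integrating over $r$ gives $L_M(v,x)\ge D\kappa_M$, and we have $d(u,v)\le\gamma D$. □

**Lemma 2** *Let $X\subseteq F$, $Y\subseteq C$ and $\sum_{f\in X}x_f\ge\mathbf 1_Y$. In polynomial time one can find a forest, rooted at the nodes of $X$, that routes $Y$ at total cost at most $224\sum_{f\in X}c^*(f,x_f)$.*

**Proof** Contract the nodes of $X$ into a node $s$, and fix $M$. Adding the solutions for the individual sites gives a solution $(b,b^j)$ for $L_M(s,\mathbf 1_Y)$ of value at most $\Lambda_M=\sum_{f\in X}L_M(f,x_f)$. We show, by the sampling argument of [15], that some routing costs at most $4\Lambda_M$ under the function $\min\{m,M\}$.

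Mark each client of $Y$ independently with probability $1/M$. The vector $b+\sum_{j\text{ marked}}b^j$ is feasible for the cut relaxation of the Steiner tree problem on $s$ and the marked clients. Its expected length is at most $\Lambda_M/M$. A minimum spanning tree of the terminals in the metric closure weighs at most twice the value of this relaxation [11]. Buying that tree, at price $M$ per unit length, has expected cost at most $2\Lambda_M$.

Each unmarked client rents a shortest path to the nearest terminal. To bound the rent, reveal the marks one at a time. Always choose the unrevealed client closest to the terminals found so far, which initially consist of $s$. This builds the spanning tree by Prim's algorithm. A client at distance $D$ contributes $D$ in expectation to the buying cost, and at most $D$ to the rent. So the expected rent is also at most $2\Lambda_M$.

The tree of Theorem 1 thus costs at most $56\sum_M4\lambda_M\Lambda_M$ under $g$. Undoing the contraction gives the forest. □

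We need a second measure of load. For $B>0$ and $r>0$, let

$$U_B(r)=g^{-1}(4B/r),\qquad\varphi_B(r)=1/U_B(r),$$

and put $\varphi_B(0)=0$. Thus $U_B(r)$ clients can be shipped together over distance $r$ at cost $4B$, and $\varphi_B(r)$ is the share of one client in such a shipment. The function $\varphi_B$ is nondecreasing. Concavity of $g$ gives, for $\gamma\ge1$,

$$r\,g(m)\le4B\max\{1,\,m\varphi_B(r)\},\tag{4}$$

$$\varphi_{\gamma B}(r)=\varphi_B(r/\gamma)\le\varphi_B(r)/\gamma.\tag{5}$$

Define $\mathrm{haul}_B(f,x)=\sum_j\varphi_B(d(f,j))\,x_j$. An omitted subscript means $B$.

**Lemma 3** *If $c(f,S)\le B$, then $\mathrm{haul}_B(f,\mathbf 1_S)\le1$.*

**Proof** For $i\in\mathbb Z$, let $m_i$ count the clients of $S$ with $2^i<d(f,j)\le2^{i+1}$. By (3), $\sum_i2^{i-1}g(m_i)\le B$. Put $u_i=U(2^{i+1})$, so that $g(u_i)=B/2^{i-1}$. Then $m_i\le u_i$, and concavity gives
$$m_i/u_i\le g(m_i)/g(u_i)=2^{i-1}g(m_i)/B.$$
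The haul is at most $\sum_im_i/u_i\le1$. □

A *fractional $B$-cover with roots $R$* is a family of vectors $x_f\in\mathbb R_{\ge0}^C$, $f\in R$, such that

$$\sum_{f\in R}x_f=\mathbf 1_C,\qquad x_{fj}=0\text{ if }d(f,j)>B,\qquad c^*(f,x_f)\le B,\qquad\mathrm{haul}_B(f,x_f)\le1.$$

By (3) and Lemma 3, every cover of cost at most $B$ gives a fractional $B$-cover.

### 4.2 Rooted cover

#### 4.2.1 Algorithm.

Algorithm 1 rounds a fractional $B$-cover $x$ with roots $R$. For a client $j$, let $\Delta_j$ be the least radius for which the set $A_j=\{f\in R:d(f,j)\le\Delta_j\}$ satisfies $\sum_{f\in A_j}x_{fj}\ge1/2$. Then the roots at distance *at least* $\Delta_j$ also serve at least half of $j$. Write $A(Y)=\bigcup_{j\in Y}A_j$.

A *piece* is a pair $(a,S)$ of a node $a$, its *anchor*, and a client set $S$ with $c(a,S)\le2B$. Its *radius* is $\max_{j\in S}d(a,j)$. Distances to a piece are measured to its anchor. A piece keeps its identity when clients are removed from it, even if it becomes empty.

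Put $\beta=1345$ and $\alpha=2\beta$. The subroutine Pack$(Y,r)$, given in Lemma 5, partitions $Y$ into pieces. Let $r_0$ be the least positive integer power of 2 that is at least four times the diameter of $G$. Let $r_t=r_0/2^t$, and let $t^*$ be the first index with $r_{t^*}<1$. For a family $\mathcal D$ of pieces, $R_t(\mathcal D)$ denotes the set of roots within distance $r_t$ of some piece of $\mathcal D$.

---

**Algorithm 1** Rooted-Concave-Cover$(R,x,B)$

1. $\mathcal L_0\leftarrow$ Pack$(C,r_0/4)$.
2. For $t=1,\dots,t^*$:
   - (a) Choose $\mathcal D_t\subseteq\mathcal L_{t-1}$ maximizing $|\mathcal D_t|-\alpha|R_t(\mathcal D_t)|$. These pieces *retire* at stage $t$.
   - (b) Remove from each $(a,S)\in\mathcal D_t$ the clients $j$ with $\max\{d(a,j),\Delta_j\}\le r_t/4$. Let $Y_t$ be the set of removed clients.
   - (c) $\mathcal L_t\leftarrow(\mathcal L_{t-1}\setminus\mathcal D_t)\cup\text{Pack}(Y_t,r_t/4)$.
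3. Assign the pieces of $\mathcal L_{t^*}$ to roots at distance 0, at most $\alpha$ per root.
4. Match each piece that retired at a stage $t$ to a root within distance $4r_t$, with at most $8\alpha$ pieces per root in total.
5. Serve each retired piece from its matched root, except for the inner clients of heavy pieces. Distribute these by Lemma 8.

---

The terms in Line 5 are defined as follows. Let $(a,S)$ retire at stage $t$, and consider the clients that remain after Line 2(b). Such a client $j$ is *outer* if $d(a,j)>r_t/4$, and *inner* otherwise. An inner client satisfies

$$d(a,j)\le r_t/4<\Delta_j.\tag{6}$$

The piece is *heavy* if it has more than $U(r_t/4)$ inner clients.

Line 2(a) is a minimum cut computation, and Lines 3 and 4 are bipartite matching problems.

#### 4.2.2 Correctness and approximation ratio.

The first two lemmas construct Pack.

**Lemma 4** *Let $r>0$, and suppose that $\Delta_j\le r$ for all $j\in Y$. In polynomial time, $Y$ can be partitioned into at most $\beta|A(Y)|$ pieces of radius at most $3r$.*

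**Proof** Let $X=A(Y)$. Lemma 2, applied to the vectors $2x_f$, gives a forest of cost $W\le448B|X|$.

We first make the forest shallow. Choose $\omega\in[0,r)$ uniformly. Delete the edge from a node $v$ to its parent $v'$ if the interval $(\mathrm{depth}(v'),\mathrm{depth}(v)]$ meets $\omega+r\mathbb Z$, where depth is measured by length. An edge $e$ is deleted with probability at most $\ell(e)/r$, and every remaining component has height less than $r$.

Discard the detached components that have no clients. The top node of any other detached component is within $r$ of a client of $Y$, and hence within $2r$ of $X$. Join it to a nearest node of $X$ by a new edge, which stands for a shortest path. The new edge carries no more clients than the deleted edge did, and no other flow increases. So the expected added cost is at most $\sum_e(\ell(e)/r)\cdot2r\,g(n_e)=2W$.

Only polynomially many values of $\omega$ need to be tried. We obtain at most $|X|$ trees, of height at most $3r$ and total cost at most $3W$.

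We now decompose each tree from the leaves upward. Each node passes to its parent a set of clients whose routing to the parent costs less than $B$. At a node $v$, start with the clients placed at $v$, and add the sets received from the children one at a time. Whenever the accumulated cost reaches $B$, it is still below $2B$. We then emit the current set as a piece anchored at $v$ and restart with the empty set.

The set left at the end costs less than $B$. Emit it at $v$ if $v$ is a root, or if moving it across the parent edge would bring its cost to at least $B$. Otherwise pass it upward.

Apart from one piece per tree, each piece accounts for cost at least $B$ on its own set of edges. Hence there are at most $|X|+3W/B\le\beta|X|$ pieces, and we drop the empty ones. Each anchor is an ancestor of its clients, which gives the radius bound. □

**Lemma 5** *Under the hypothesis of Lemma 4, a polynomial time procedure Pack$(Y,r)$ partitions $Y$ into nonempty pieces and assigns each to a root of $A(Y)$ within distance $4r$, with at most $\beta$ pieces per root.*

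**Proof** Start with one piece per client, anchored at that client. Join each piece $(a,S)$ to the roots in $A(S)$. If no assignment with at most $\beta$ pieces per root exists, Hall's theorem gives a family of more than $\beta|A(Y')|$ pieces, where $Y'$ is the set of their clients. Replace this family by the partition of $Y'$ from Lemma 4.

The number of pieces decreases each time, so an assignment is found within $n$ rounds. All pieces have radius at most $3r$, so the assigned roots are within distance $3r+r$. □

A piece created by Pack at stage $t$ is *born* at stage $t$. The pieces of $\mathcal L_0$ are born at stage 0.

**Lemma 6** *(a) For each $t$, the pieces of $\mathcal L_t$ can be assigned to roots within distance $r_t$, with at most $\alpha$ pieces per root.*

*(b) Each piece born at a stage $t\ge1$ can be given two* parents *in $\mathcal D_t$, both within distance $2r_t$ of it, so that no piece is a parent twice.*

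**Proof** For $t=0$, (a) follows from Lemma 5. Let $t\ge1$ and $X=R_t(\mathcal D_t)$. We use the optimality of $\mathcal D_t$ in two ways.

First, adding a family $\mathcal S\subseteq\mathcal L_{t-1}\setminus\mathcal D_t$ does not improve $\mathcal D_t$. So $|\mathcal S|\le\alpha|R_t(\mathcal S)\setminus X|$. By Hall's theorem, $\mathcal L_{t-1}\setminus\mathcal D_t$ can be assigned as required using only roots outside $X$.

For $j\in Y_t$, the set $A_j$ lies within $r_t/2$ of a piece of $\mathcal D_t$. Hence $A(Y_t)\subseteq X$. Lemma 5 assigns the new pieces to roots of $X$ within distance $r_t$, at most $\beta$ per root. This proves (a).

Second, let $X'\subseteq X$. Deleting from $\mathcal D_t$ all pieces within $r_t$ of $X'$ does not improve it, so there are at least $\alpha|X'|$ such pieces. By Hall's theorem, each root of $X$ can be given $\alpha=2\beta$ pieces of $\mathcal D_t$ within distance $r_t$, with no piece given twice. Each root hands two of these to every new piece assigned to it. A piece retires only once, so (b) follows. □

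The next lemma shows that Line 4 succeeds. Its bound does not depend on the number of stages.

**Lemma 7** *The retired pieces can be matched to roots so that a piece retired at stage $t$ is within $4r_t$ of its root, and each root receives at most $8\alpha$ pieces.*

**Proof** Fix $X\subseteq R$, and let $\delta(v)=d(v,R\setminus X)$, which is infinite if $X=R$. Let $\mathcal C$ be the family of retired pieces that can be matched only to roots of $X$. A piece with anchor $a$ that retired at stage $t$ lies in $\mathcal C$ exactly when $\delta(a)>4r_t$. By Hall's theorem, it suffices to prove $|\mathcal C|\le8\alpha|X|$.

Parents are not shared, so at most half the pieces of $\mathcal C$ have two parents in $\mathcal C$. We show that there are at most $4\alpha|X|$ other pieces in $\mathcal C$.

Let $P$ be such a piece, with anchor $a$, born at stage $i$ and retired at stage $t>i$. Let $s$ be the least index with $s\ge i$ and $\delta(a)>2r_s$. Since $\delta(a)>4r_t=2r_{t-1}$, we have $s\le t-1$, and so $P\in\mathcal L_s$. Let $f$ be the root of $P$ in the assignment of Lemma 6(a) for stage $s$. Charge $P$ to the pair $(f,s)$. Each pair is charged at most $\alpha$ times.

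We have $\delta(f)\ge\delta(a)-r_s>r_s$, and in particular $f\in X$. Suppose that $s\ge1$.

- If $s>i$, the choice of $s$ gives $\delta(a)\le2r_{s-1}=4r_s$.
- If $s=i$, then $P$ has a parent outside $\mathcal C$. That parent retired at stage $s$ and is within $2r_s$ of $a$. So $\delta(a)\le6r_s$.

In both cases $r_s<\delta(f)\le7r_s$. For a given $f$, at most three indices $s$ satisfy these inequalities. Counting $s=0$ as well, each $f\in X$ occurs in at most four charged pairs. □

**Lemma 8** *The inner clients of all heavy pieces can be distributed among the roots, in polynomial time, at cost at most $72B$ per root.*

**Proof** Consider a heavy piece with anchor $a$, retired at stage $t$, with $N>U(r_t/4)$ inner clients. For each inner client $j$ and each root $f$ with $x_{fj}>0$ and $d(f,j)\ge\Delta_j$, create an *offer* of weight $4x_{fj}\varphi(d(f,j))$ and value $U(d(f,j))$.

By (6), $r_t/4<d(f,j)\le B$. So every value lies between 1 and $N$. The sum of weight times value over the offers is at least $4\cdot N/2=2N$.

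Sort the offers by nonincreasing value and cut them into buckets of weight 1, splitting offers where necessary. The last bucket may be incomplete. Let $v_i$ be the least value in the $i$th complete bucket. The first bucket contributes at most $N$ to the sum above, and bucket $i+1$ contributes at most $v_i$. Hence $\sum_iv_i\ge N$.

Do this for all heavy pieces. The weights define a fractional assignment of the complete buckets to roots. The pieces have disjoint client sets, so root $f$ receives at most $4\,\mathrm{haul}(f,x_f)\le4$. By integrality of bipartite matching, each complete bucket can select one of its offers so that each root is selected at most four times.

A selected offer $(f,j)$ lets $f$ take any $\lceil U(d(f,j))\rceil$ or fewer inner clients of the piece. Since $\sum_iv_i\ge N$, all inner clients can be taken. By (6), $d(a,f)\le2d(f,j)$. So by (1) and (2), each such set costs $f$ at most
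$$2B+2d(f,j)\cdot g\big(2U(d(f,j))\big)\le18B.\qquad\square$$

**Lemma 9** *Algorithm 1 runs in polynomial time and returns a partition $\{S_f\}_{f\in R}$ of $C$ with $c(f,S_f)\le(786\alpha+72)B$ for all $f$.*

**Proof** There are polynomially many stages, and at most $n$ pieces are born in each. At the end, the retired pieces and $\mathcal L_{t^*}$ partition $C$.

Distances are integers and $r_{t^*}<1$, so Line 3 succeeds by Lemma 6(a). It costs each root at most $2\alpha B$.

Let a piece retired at stage $t$ have $m'$ outer and $m''$ inner clients. By (3), $(r_t/4)g(m')\le2B$. If the piece is not heavy, then $(r_t/4)g(m'')\le4B$. By (2), the matched root serves its part of the piece at cost at most $2B+32B+64B=98B$. Lemmas 7 and 8, together with (1), give the bound $(2\alpha+98\cdot8\alpha+72)B$. □

Try $B=1,2,4,\dots$ until linear programming finds a fractional $B$-cover with roots $F$. This happens for some $B\le2B^*$. Lemma 9 and Theorem 1 then give the following.

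**Theorem 3** *Rooted concave tree cover, with unit-demand clients and any nondecreasing concave $g$ with $g(0)=0<g(1)$, has a deterministic polynomial time approximation algorithm whose ratio is an absolute constant.*

### 4.3 Concave $k$-tree cover

By Lemma 9, it remains to find at most $k$ roots that admit a fractional $O(B^*)$-cover.

#### 4.3.1 Linear program.

For each ordered pair $p=(h,h')$ of clients with $D=d(h,h')>0$, define

$$N_p=\{f\in F:d(h,f)<D/2\},\qquad K_p=\{j\in C:d(h,j)<D/4\},$$

$$w_p=|K_p|\ge1,\qquad\psi_{pf}=\varphi(d(h,f)/2).$$

If $f\notin N_p$ and $j\in K_p$, then

$$d(f,j)\ge d(h,f)/2,\quad\text{and hence}\quad\psi_{pf}\le\varphi(d(f,j)).\tag{7}$$

The system LP$(B)$ has nonnegative variables $x_{fj},y_f,z_p,m_{pf},\eta_{pj}$, with $m_{pf}=0$ for $f\in N_p$. The variable $y_f$ opens site $f$, and $z_p$ indicates that no site of $N_p$ is open. In that event, $m_{pf}$ counts the clients of $K_p$ served by $f$. The constraints, for all $f$, $j$, $p=(h,h')$ and $p'$, are

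$$y(F)\le k,\quad x_{fj}\le y_f\le1,\quad\sum_fx_{fj}=1,\quad x_{fj}=0\text{ if }d(f,j)>B,\tag{L1}$$

$$c^*(f,x_f)\le By_f,\qquad\mathrm{haul}(f,x_f)\le y_f,\tag{L2}$$

$$z_p+\sum_{f\in N_p}x_{fh}\le1,\tag{L3}$$

$$\sum_fm_{pf}=w_pz_p,\qquad m_{pf}\le\sum_{j\in K_p}x_{fj},\tag{L4}$$

$$\sum_j\eta_{pj}\le y(N_p)-1+z_p,\tag{L5}$$

$$\sum_{f\in N_{p'}}\psi_{pf}m_{pf}\le z_p+\sum_{j\in K_p}\eta_{p'j}.\tag{L6}$$

**Lemma 10** *If $B\ge B^*$, then LP$(B)$ is feasible.*

**Proof** Take an optimal cover, and let $x,y,z$ be its indicator variables. Put $m_{pf}=z_p|S_f\cap K_p|$, where $S_f=\emptyset$ for unopened sites. In each $N_p$ that has an open site, designate one open site as primary. Put $\eta_{pj}=\varphi(d(f,j))$ if $j$ is served by a non-primary site $f\in N_p$, and $\eta_{pj}=0$ otherwise.

Constraints (L1)–(L5) follow from Section 4.1, since each open site has haul at most 1. In (L6), the left side vanishes if $z_p=0$. If $z_p=1$, then by (7) the primary site of $N_{p'}$ contributes at most 1, and the other sites contribute at most $\sum_{j\in K_p}\eta_{p'j}$. □

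#### 4.3.2 Algorithm.

---

**Algorithm 2** Concave-Cover$(k,B)$

1. Solve LP$(B)$. If it is infeasible, report that $B<B^*$.
2. Choose hubs, divide the sites into cells and groups, and open the leader of every group.
3. Close the leaders of a set $Z$ of hubs (Lemma 12). Let $R$ be the remaining leaders.
4. Construct a fractional $104000B$-cover with roots $R$ (Lemma 13).
5. Round it with Algorithm 1.

---

We now define the objects of Line 2.

**Hubs and cells.** Let $\rho_j$ be the least radius with $\sum_{f:d(f,j)\le\rho_j}x_{fj}\ge7/8$. Scan the clients by nondecreasing $\rho_j$, and make $j$ a *hub* if no earlier hub is within distance $2\rho_j$. Let $H$ be the set of hubs. Every client $j$ has a hub within $2\rho_j$, and distinct hubs satisfy $d(h,h')>2\max\{\rho_h,\rho_{h'}\}$.

Assign each site to a nearest hub. The sites assigned to $h$ form its *cell* $F_h$. The cell contains all sites within $\rho_h$ of $h$, and at least one such site exists.

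**Groups.** List $F_h$ by nondecreasing distance from $h$. Cut the list into consecutive *groups*, ending a group as soon as its $y$-value reaches 4. Every group $\Gamma$ has $y(\Gamma)\le5$. Its first site is its *leader*.

A hub is *small* if $y(F_h)<4$. A small hub has one group. Any other hub has at most $1+y(F_h)/4\le y(F_h)/2$ groups.

If $|H|=1$, there are at most $k$ leaders. We then put $Z=\emptyset$ and go directly to Lemma 13. Until that lemma, assume $|H|\ge2$.

**Partners.** Let $\nu(h)$ be a nearest other hub, and let $D_h=d(h,\nu(h))$. We use the subscript $h$ for the pair $p=(h,\nu(h))$. Then $N_h\subseteq F_h$, and the sets $K_h$ are disjoint. Since $\rho_h<D_h/2$, constraint (L3) gives $z_h\le1/8$. By (7), (L4) and (L2),

$$\sum_{h\in H}\psi_{hf}m_{hf}\le y_f\quad\text{for every site }f.\tag{8}$$

For each hub $h_0$, list the hubs $h_1,h_2,\dots$ with $\nu(h_i)=h_0$ by nondecreasing $D_{h_i}$. The *partner* of $h_i$ is $\pi(h_i)=h_{i-1}$. Then $\pi(h)\ne h$ and $d(h,\pi(h))\le2D_h$. Each hub is the partner of at most two hubs.

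#### 4.3.3 Correctness and approximation ratio.

Let $F^\circ=F\setminus\bigcup_{h\in H}N_h$, and define

$$\varepsilon_h=\sum_{h'\in H}\sum_{j\in K_h}\eta_{h'j}+\sum_{f\in F^\circ}\psi_{hf}m_{hf}.$$

Let $H^*$ be the set of small hubs with $z_h>0$ and $\varepsilon_h\le2z_h$. These are the candidates for closing.

**Lemma 11** *There are at most $k+\sum_{h\in H^*}z_h$ leaders.*

**Proof** Put $\sigma_h=y(F_h)-1+z_h$. Then $0\le\sigma_h\le y(F_h)$, by (L5) and $z_h\le1$. By (L5) and (8),
$$\sum_h\varepsilon_h\le\sum_h\big(y(N_h)-1+z_h\big)+y(F^\circ)=\sum_h\sigma_h.$$

A small hub has one leader, and $1\le y(F_h)-\sigma_h/2+z_h$. Any other hub has at most $y(F_h)/2\le y(F_h)-\sigma_h/2$ leaders. So the total is at most
$$k-\tfrac12\sum_h\varepsilon_h+\sum_{h\text{ small}}z_h.$$
Every small hub outside $H^*$ has $z_h\le\varepsilon_h/2$, and the lemma follows. □

We next choose the hubs to close, together with a distribution $\theta_h$ that says where the clients near each of them will go. We select at twice the rate suggested by the linear program, which leaves room to discard the hubs that interfere with others.

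**Lemma 12** *In polynomial time one can find $Z\subseteq H^*$ and numbers $\theta_{hf}\ge0$ for $h\in Z$ and $f\in F$, such that:*

*(a) $|Z|\ge\sum_{h\in H^*}z_h$, and $\pi(h)\notin Z$ for all $h\in Z$;*

*(b) $\sum_f\theta_{hf}=1$, and $\theta_{hf}>0$ only if $m_{hf}>0$;*

*(c) $\sum_{h\in Z}\sum_{f\in\Gamma}\theta_{hf}w_h\psi_{hf}\le166$ for every group $\Gamma$.*

**Proof** For $h\in H^*$ and a group $\Gamma$, put
$$q_{h\Gamma}=\frac1{w_hz_h}\sum_{f\in\Gamma}m_{hf},\qquad\mu_{h\Gamma}=\frac1{z_h}\sum_{f\in\Gamma}\psi_{hf}m_{hf}.$$
By (L4), $\sum_\Gamma q_{h\Gamma}=1$. By (8), $\sum_{h\in H^*}z_h\mu_{h\Gamma}\le5$. Each group lies in $N_{h'}\cup F^\circ$ for some hub $h'$. So (L6) gives $z_h\mu_{h\Gamma}\le z_h+\varepsilon_h$, and therefore $\mu_{h\Gamma}\le3$.

For $s\in[0,1]^{H^*}$, extended by zero to $H$, define
$$I_h(s)=s_{\pi(h)}+\frac1{40}\sum_\Gamma q_{h\Gamma}\sum_{h'\in H^*\setminus\{h\}}\mu_{h'\Gamma}s_{h'},\qquad\Phi(s)=\sum_{h\in H^*}s_h\big(1-I_h(s)\big).$$
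At the point $s_h=2z_h$ we have $I_h\le1/4+10/40=1/2$, and so $\Phi\ge\sum_{h\in H^*}z_h$. The function $\Phi$ is affine in each coordinate. Move the coordinates to 0 or 1, one at a time, without decreasing $\Phi$.

For the resulting vector $s$, let $Z=\{h:s_h=1,\ I_h(s)<1\}$. Then $|Z|\ge\Phi(s)$, and $s_{\pi(h)}=0$ for all $h\in Z$. This proves (a).

Call $\Gamma$ *available* to $h\in Z$ if $\sum_{h'\ne h}\mu_{h'\Gamma}s_{h'}\le80$. Since $I_h(s)<1$, Markov's inequality shows that the values $q_{h\Gamma}$ of the available groups sum to at least $1/2$. Let $\theta_{hf}$ be proportional to $m_{hf}$ on these groups and zero elsewhere, normalized as in (b). Then $w_h\theta_{hf}\le2m_{hf}/z_h$.

If $\Gamma$ is available to no hub of $Z$, the sum in (c) is zero. Otherwise $\sum_{h'}\mu_{h'\Gamma}s_{h'}\le80+3$, and the sum in (c) is at most $2\cdot83$. □

Each hub of $Z$ has exactly one leader. By Lemmas 11 and 12(a), the set $R$ of remaining leaders has size at most $k$.

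**Lemma 13** *A fractional $104000B$-cover with roots $R$ can be found in polynomial time.*

**Proof** For $f\in F_h$, define a root $\tau(f)\in R$ as follows. If $h\notin Z$, it is the leader of the group of $f$. If $h\in Z$, it is the first leader of $\pi(h)$, which lies within $\rho_{\pi(h)}<d(h,\pi(h))/2$ of $\pi(h)$. Thus

$$d(f,\tau(f))\le2d(f,h)\ \text{ if }h\notin Z,\qquad d(h,\tau(f))\le3D_h\ \text{ if }h\in Z.\tag{9}$$

The map $\tau$ is constant on groups, and each root is the image of at most three groups.

We keep only the distant part of each client's assignment. Set to zero all $x_{fj}$ with $d(f,j)<\rho_j$, and rescale so that each client is again fully served. The result $\tilde x$ satisfies $\tilde x\le8x$. If $\tilde x_{fj}>0$ and $f\in F_h$, then

$$d(f,h)\le d(f,j)+2\rho_j\le3d(f,j).\tag{10}$$

For $h\in Z$, let $\xi_h$ be the restriction of $\sum_{f\in F_h}\tilde x_f$ to $K_h$. For $f\in F_h$, let $x'_f$ be the restriction of $\tilde x_f$ to $C\setminus K_h$ if $h\in Z$, and let $x'_f=\tilde x_f$ otherwise. Then
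$$\sum_fx'_f+\sum_{h\in Z}\xi_h=\mathbf 1_C.$$
We have $\xi_h\le\mathbf 1_{K_h}$. By (10) and Lemma 1(b),

$$c^*(h,\xi_h)\le4\cdot8B\,y(F_h)\le128B.\tag{11}$$

We hand these vectors to roots in three ways. Below, cost means $c^*$, and haul means $\mathrm{haul}_{52B}$. Recall that $\varphi_{52B}(r)=\varphi(r/52)$.

*(i) Give $x'_f$ to $\tau(f)$.* Let $f\in F_h$ and $x'_{fj}>0$. If $h\notin Z$, then (9) and (10) give $d(f,\tau(f))\le6d(f,j)$. If $h\in Z$, then $j\notin K_h$, so $D_h\le4d(h,j)\le16d(f,j)$. In that case (9) and (10) give $d(f,\tau(f))\le51d(f,j)$.

In both cases $d(\tau(f),j)\le52d(f,j)\le52B$. The cost is at most $52\cdot8By_f$ by Lemma 1(b), and the haul is at most $8y_f$. The sites mapped to one root have total $y$-value at most 15. So a root receives cost at most $6240B$ and haul at most 120.

*(ii) If $h\in Z$ and $w_h\varphi(D_h/4)\le1$, give $\xi_h$ to the first leader of $\pi(h)$.* By (4), $D_h\,g(w_h)\le16B$, and in particular $D_h\le16B$. The clients of $K_h$ are within $13D_h/4\le52B$ of this root, so the haul is at most $w_h\varphi(D_h/4)\le1$.

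By (9), (11) and Lemma 1(a), the cost is at most $128B+48B$. A root receives at most two such vectors, for cost at most $352B$ and haul at most 2.

*(iii) For every other $h\in Z$ and every $f$, give $\theta_{hf}\xi_h$ to $\tau(f)$.* Suppose $\theta_{hf}>0$, and put $r=d(h,f)$. Since $m_{hf}>0$, we have $f\notin N_h$. Hence $r\ge D_h/2$ and $w_h\psi_{hf}\ge w_h\varphi(D_h/4)>1$. By (L4), (L1) and (7), also $r\le2B$.

We claim that $d(h,\tau(f))\le8r$. Let $f\in F_{h'}$, so that $d(f,h')\le r$ and $d(h,h')\le2r$. If $h'\notin Z$, then (9) gives the bound $3r$. If $h'\in Z$, then $D_{h'}\le2r$, whether or not $h'=h$. In that case (9) gives the bound $2r+6r$.

The clients of $K_h$ are therefore within $17r/2\le17B$ of $\tau(f)$, and the haul is at most $\theta_{hf}w_h\psi_{hf}$. By (4), $(r/2)g(w_h)\le4Bw_h\psi_{hf}$. So by (11) and Lemma 1(a), the cost is at most
$$\theta_{hf}\big(128B+8r\,g(w_h)\big)\le192B\,\theta_{hf}w_h\psi_{hf}.$$
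By Lemma 12(c), a root receives haul at most $3\cdot166=498$ and cost at most $192\cdot498B=95616B$.

In total, every client is fully served by roots within distance $52B$. Every root has cost at most $102208B$ and $\mathrm{haul}_{52B}$ at most 620. Since $104000=52\cdot2000$, inequality (5) shows that its $\mathrm{haul}_{104000B}$ is less than 1. □

**Theorem 4** *Concave $k$-tree cover, with unit-demand clients and any nondecreasing concave $g$ with $g(0)=0<g(1)$, has a deterministic polynomial time approximation algorithm that uses at most $k$ trees and whose ratio is an absolute constant.*

**Proof** Run Algorithm 2 for $B=1,2,4,\dots$ until LP$(B)$ is feasible. The system has polynomial size. By Lemma 10, we stop with $B\le2B^*$. Lemmas 11–13 and Lemma 9 give at most $k$ roots and a partition with
$$c(f,S_f)\le104000\,(786\alpha+72)\,B.$$
Theorem 1 supplies the trees. Including the factor 2 for modifying $g$, the ratio is at most $2\cdot2\cdot56\cdot104000\,(786\alpha+72)<10^{14}$. □

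We return to the problem of the introduction. In *capacitated nurse station location*, we choose at most $k$ sites, place one vehicle at each, and partition the unit-demand clients among the vehicles. A vehicle makes closed trips from its own site, each serving at most $Q$ clients. The goal is to minimize the largest total distance traveled by a vehicle.

**Corollary 1** *Capacitated nurse station location has a deterministic polynomial time approximation algorithm whose ratio is a constant independent of $k$ and $Q$. The same holds when the stations are prescribed.*

**Proof** Take $g(0)=0$ and $g(m)=1+m/Q$ for $m\ge1$. Routing the clients of a trip along that trip costs at most twice its length. By (1), $B^*$ is at most twice the optimal makespan.

Conversely, let $T$ be a tree that routes $S$ to $f$, with its unused edges removed. Its cost is at least $\ell(T)+\sum_{j\in S}d(f,j)/Q$. Double $T$ to obtain a tour, and return to $f$ after every $Q$th client, using the best of the $Q$ offsets [16]. Averaging over the offsets bounds the total length by $2\ell(T)+2\sum_{j\in S}d(f,j)/Q$. This is at most twice the cost of $T$. Now apply Theorem 3 or Theorem 4. □

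## 5 Open questions

The gap between Theorems 2 and 4 is enormous. It would be valuable to find an algorithm with a small ratio, or one that avoids linear programming, already for $g(m)=1+m/Q$.

Lemmas 8 and 13 use the fact that clients collected at one node are interchangeable. They do not extend as written to unsplittable clients of different sizes, and we do not determine the approximability of that version.
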